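# On the batch size in convex scenario programs with discarded constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The removal cascade of Romao, Papachristodoulou and Margellos discards $d$ scenarios at a time from a convex program in $d$ variables. After $r$ of $m$ scenarios are discarded, its probability of constraint violation is at most $(r+O(\sqrt r))/m$ at any fixed confidence. We determine the price of discarding only $b<d$ support scenarios at a time, for fixed $d$, large $r$, and $m$ at least a suitable multiple of $r$. For non-degenerate programs and rules that inspect only support sets, the numerator exceeds $r$ by at most $(1+o(1))\sqrt{2(d-b)r\ln r}$. For $2\le b<d$, every deterministic, stage-independent rule based on the current minimizer and active gradients incurs at least $1/50$ of this excess on some linear program, with probability tending to one. For $b=1$ and $d\ge4$, the same order is forced on every such rule that uses only the dual variables, with a constant that becomes sharp as $d$ grows. Choosing the batch at random costs only an additional $O(\ln r)$.

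**Index Terms.** Scenario approach, sampling and discarding, chance-constrained optimization, lower bounds.

## I. Introduction

The scenario approach replaces an uncertain constraint by $m$ sampled copies and certifies the probability that the resulting decision violates a new copy [1], [2]. Discarding $r$ of the samples improves the cost. The certificate of [3], [4] allows any removal procedure whose output violates the discarded samples, but it carries a combinatorial factor of order $r^{d-1}$, where $d$ is the number of variables.

Romao, Papachristodoulou and Margellos [5] eliminated this factor for a cascade that removes $d$ scenarios, including the whole support set, at every stage. They name two directions for further work: removing scenarios one by one, and using dual variables to decide which to remove. Dual variables are already used for this purpose in practice, since they require no additional solves [4], [7], [8]. This raises the question of how far the batch can be reduced before the improved certificate is lost.

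Earlier results do not, to our knowledge, answer it. The extension in [6] permits one incomplete batch and rounds $r$ up to a multiple of $d$. The compression mechanism [9] behind the cascade is developed further in [10], [11]. However, a run with batches of size $b$ can involve about $rd/b$ support scenarios, so counting them loses a factor $d/b$ in the leading term. Lower bounds for arbitrary removal in abstract settings appear in [12], but there the rule may be chosen adversarially. Here the rule is given first, and the program must be built against it.

Write
$$\Gamma=\sqrt{2(d-b)\,r\ln r},$$
and call $m$ times the violation probability, minus $r$, the *excess*. For fixed $d$ and confidence, $r\to\infty$, and $m/r$ large enough, our contributions are:

- A finite-sample bound, for non-degenerate programs and all rules that inspect only support sets, which gives excess at most $(1+o(1))\Gamma$ (Theorem 1). It interpolates between the rates of [3] at $b=1$ and [5] at $b=d$.
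- A lower bound of $\Gamma/50$ for every $2\le b<d$ and every deterministic, stage-independent rule based on the minimizer and the active gradients (Theorem 2). For such rules, leaving a single support scenario in place at each stage invalidates the bound of [5].
- For $b=1$ and $d\ge 4$, a lower bound $\gamma_d\Gamma$, with $\gamma_d\to1$ as $d\to\infty$, for every such rule that uses only the dual variables (Theorem 3).
- A bound showing that uniformly random batches have excess $O(\sqrt r)$ for every $b$ (Theorem 4).

The lower bounds are asymptotic. Their programs depend on the rule and on $r$ and $m$, and have many inequalities per scenario.

Section II gives background and Section III a motivating calculation. Section IV states the results. Sections V and VI prove the upper and lower bounds, Section VII evaluates the upper bound numerically, and Section VIII concludes.

## II. Scenario optimization with discarded scenarios

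### A. Sampling and discarding

Let $S=\{\delta_1,\dots,\delta_m\}$ be i.i.d. samples from a probability $\mathbb P$ on $\Delta$. For a finite collection $I$ of scenarios, let
$$z^\star(I)=\arg\min\{c^\top x:\ x\in X,\ g(x,\delta)\le0\ \text{ for all }\delta\in I\},$$
where $X\subset\mathbb R^d$ is closed and convex and $g$ is convex in $x$. The support set $\operatorname{supp}(I)$ consists of the scenarios whose individual removal changes $z^\star(I)$. The violation probability is $V(x)=\mathbb P\{\delta:g(x,\delta)>0\}$. All maps are assumed measurable.

**Assumption 1 (Feasibility, uniqueness).** The minimizer $z^\star(I)$ exists and is unique for every finite $I$.

**Assumption 2 (Non-degeneracy).** For an i.i.d. sample $I$ of any size, $z^\star(\operatorname{supp}(I))=z^\star(I)$ almost surely.

Support sets have at most $d$ elements [1]. Moreover, almost surely, for all $J\subset I$,
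$$z^\star(J)=z^\star(I)\iff\operatorname{supp}(I)\subset J\iff\operatorname{supp}(J)=\operatorname{supp}(I).\tag{1}$$
The first equivalence follows from the two assumptions. If it holds, deleting an element of $\operatorname{supp}(I)$ from $J$ lowers the cost, as it does in $I$. Deleting any other element leaves $\operatorname{supp}(I)$, and hence the minimizer, in place. This gives the second equivalence.

Put
$$\Psi(\epsilon)=\sum_{i=0}^{r+d-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}.$$
If the solution $x^\star$ almost surely violates the $r$ discarded scenarios, then [3], [4] give
$$\mathbb P^m\{V(x^\star)>\epsilon\}\le\binom{r+d-1}{r}\Psi(\epsilon).\tag{2}$$
For the cascade with $r$ a multiple of $d$, under non-degeneracy, [5] gives
$$\mathbb P^m\{V(x^\star)>\epsilon\}\le\Psi(\epsilon).\tag{3}$$
For $m\epsilon\ge r+d$, Chernoff's inequality gives $\Psi(\epsilon)\le\exp(-(m\epsilon-r-d)^2/(2m\epsilon))$. Thus (2) bounds the excess by $(1+o(1))\sqrt{2(d-1)r\ln r}$, and (3) bounds it by $O(\sqrt r)$.

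### B. Poisson samples

For a finite measure $\nu$, let $\nu^*=\sum_{K\ge0}\nu^{\otimes K}/K!$, regarded as a measure on finite collections. For a Poisson process $\Pi$ of intensity $\nu$ and $F\ge0$, the Mecke formula [15, Theorem 4.4] states that
$$\mathbb E\sum_{C\subset\Pi}F(C,\Pi\setminus C)=\int\mathbb E\,F(C,\Pi)\,\nu^*(dC).\tag{4}$$
The following standard estimate lets us return to samples of fixed size.

**Lemma 1.** For $p\in[0,1]$ and integers $0\le K\le m/2$,
$$\frac{m!}{(m-K)!\,m^K}(1-p)^{m-K}\le2e^{-mp}.$$

*Proof.* The left side times $e^{mp}$ equals $\Pr\{\mathrm{Poi}(m(1-p))=m-K\}/\Pr\{\mathrm{Poi}(m)=m\}$. The numerator is largest when the mean is $m-K$. Stirling's bounds then make the ratio at most $e^{1/12}\sqrt{m/(m-K)}<2$. ∎

## III. Motivating example: a noisy test with an analytic value

Consider a region of $\Delta$ made of $T$ cells, each of probability $a/m$. Discarding its samples and violating it increases the excess by $aT$ minus the number of those samples. This gain has mean zero. Its mean becomes positive if the region is discarded only when a test suggests that it is sparsely sampled.

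**Lemma 2.** Let $(N_t,Y_t)$ be i.i.d. square-integrable pairs with $N_t\sim\mathrm{Poi}(a)$. Put
$$y=\mathbb EY_1>0,\qquad s^2=\operatorname{Var}Y_1+y,\qquad\rho=-\frac{\operatorname{Cov}(N_1,Y_1)}{s\sqrt a}.$$
Fix $z\ge0$, let $Q\sim\mathrm{Poi}(yT+zs\sqrt T)$ be independent of these pairs, and set $\beta=\mathbf 1\{\sum_{t\le T}Y_t\ge Q\}$. As $T\to\infty$,
$$\mathbb E\beta\to1-\Phi(z),\qquad\frac{\mathbb E[\beta\,(aT-\sum_{t\le T}N_t)]}{\sqrt{aT}}\to\rho\,\varphi(z),$$
where $\Phi$ and $\varphi$ are the standard normal distribution function and density.

*Proof.* The variables $(aT-\sum N_t)/\sqrt{aT}$ and $(\sum Y_t-Q)/(s\sqrt T)+z$ converge jointly to standard normal variables with correlation $\rho$. The first has second moment one, so uniform integrability gives convergence of the expectations. ∎

Hence $M$ tests gain an amount of order $M\sqrt T$. The support scenarios that an incomplete batch leaves in place allow regions to be inspected without discarding anything from them. In Section VI a linear program uses them to perform about $d\ln r$ tests, and stores the outcomes in its final support set.

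## IV. Discarding scheme and main results

Fix $1\le b\le d$ and $r=\ell b$ with $\ell\ge1$. Starting from $S_0=S$, let
$$x_k=z^\star(S_k),\qquad S_{k+1}=S_k\setminus R_k,\qquad x^\star=x_\ell .$$
If $S_k$ has more than $b$ support scenarios, a *rule* selects $b$ of them to form $R_k$. Otherwise $R_k$ is the support set, padded to size $b$ with the remaining scenarios of smallest index. For $b=d$ this is the cascade of [5].

**Definition 1.** A rule is *myopic* if its selection at stage $k$ is a function of the unordered sets $\operatorname{supp}(S_0),\dots,\operatorname{supp}(S_k)$.

Call a stage *regular* if $x_k$ is interior to $X$, there are $d$ support scenarios, their constraint functions have linearly independent gradients $a_1,\dots,a_d$ at $x_k$, and $c+\sum_j\lambda_ja_j=0$ with all $\lambda_j>0$.

**Definition 2.** A myopic rule is *first-order* if, at regular stages, its selection is a Borel function of $(c,x_k,\{a_1,\dots,a_d\})$. This function is the same for all stages and programs, but may depend on $d,b,r,m$. The rule is *dual* if the selection depends only on $\{\lambda_1,\dots,\lambda_d\}$ whenever these are distinct.

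Removing the $b$ largest or the $b$ smallest multipliers is a dual rule. Ranking by $\lambda_j\|a_j\|$ is a first-order rule. No continuity is required.

### A. The upper bound

Let $H=d\ln(e(1+r/d))$.

**Theorem 1.** Consider Assumptions 1 and 2 and a myopic rule. Let $m\ge2(\ell+1)d$ and $t>0$. With probability at least $1-4e^{-t}$,
$$mV(x^\star)\le r+d+\sqrt{2(r+d)t}+\sqrt{2\Big(1-\frac bd\Big)(r+d)(H+t)}+3(H+t).\tag{5}$$

For fixed $t$ and $b<d$, the right side is $r+(1+o(1))\Gamma$. The discarded scenarios need not be violated.

### B. The lower bounds

**Theorem 2.** Fix $2\le b<d$. For each multiple $r$ of $b$, let $m\ge20r$ and a first-order rule be given. There are linear scenario programs in $\mathbb R^d$, with uncertainty only in the right-hand side and satisfying Assumptions 1 and 2, such that
$$\mathbb P^m\{mV(x^\star)>r+\Gamma/50\}\to1\qquad(r\to\infty).$$

**Theorem 3.** There are positive constants $C_d,\gamma_d$ for $d\ge4$, with $\gamma_d\to1$ as $d\to\infty$, for which the following holds. Fix $d\ge4$ and $b=1$. For each $r$, let $m\ge C_dr$ and a dual rule be given. There are linear scenario programs in $\mathbb R^d$, satisfying Assumptions 1 and 2, such that
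$$\mathbb P^m\big\{mV(x^\star)>r+\gamma_d\sqrt{2(d-1)r\ln r}\big\}\to1\qquad(r\to\infty).$$

Take $\epsilon=(r+\gamma\Gamma)/m$, with $\gamma=1/50$ or $\gamma=\gamma_d$ respectively. The left side of (3) then tends to one, whereas $\Psi(\epsilon)\le r^{-\gamma^2(d-b)+o(1)}$. A factor polynomial in $r$ must therefore be restored in front of $\Psi$. For dual rules with $b=1$, its exponent is asymptotic, as $d\to\infty$, to the exponent $d-1$ in (2).

**Remark 1.** In both constructions, with probability tending to one, every stage has exactly $d$ support scenarios and $x^\star$ violates every discarded scenario. The failure of (3) is thus unrelated to padding.

### C. Random batches

**Theorem 4.** Consider Assumptions 1 and 2, and let the rule select a uniformly random $b$-subset of the support set, with fresh randomness at each stage. Let $m\ge2(\ell+1)d$ and $t>0$. With probability at least $1-5e^{-t}$ over the sample and the rule,
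$$mV(x^\star)\le r+d+\sqrt{2(r+d)t}+8d^2(H+t).$$

## V. Proof of the upper bounds

Give each scenario an independent uniform mark in $[0,1]$, and pad by smallest mark instead of smallest index. This does not change the law of $x^\star$. In this section scenarios are marked, rules may use the marks of support scenarios, and $\mu=m(\mathbb P\otimes\mathrm{Leb})$. The scheme is extended to all finite sets by removing everything when fewer than $b$ scenarios remain.

Let $\mathcal C(S)$ be the union of all support sets and removed sets of the run on $S$, so that $|\mathcal C(S)|\le(\ell+1)d$. Let $E(S)$ be the set of marked scenarios that are violated by some $x_k$, $k\le\ell$, or have a smaller mark than some padding scenario. If the run lacks scenarios to complete a batch, let $E(S)$ be the whole space.

The first proposition is the compression property used in [5], [9], [10], adapted to incomplete batches.

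**Proposition 1.** For almost every finite $S$ and every $C\subset S$,
$$\mathcal C(S)=C\iff\mathcal C(C)=C\ \text{ and }\ (S\setminus C)\cap E(C)=\emptyset.$$
In that case the runs on $S$ and $C$ have the same minimizers, support sets and removed sets.

*Proof.* Suppose that $\mathcal C(S)=C$ and that the runs agree before stage $k$. The remaining part of $C$ contains $\operatorname{supp}(S_k)$ and $R_k$. By (1) the minimizers and support sets agree, and hence so do the selection and the padding. An element of $S\setminus C$ is never removed and is never of support, so it lies outside $E(C)$.

Conversely, suppose that the right side holds and that the runs agree before stage $k$. The minimizer for the remaining part of $C$ is feasible for $S_k$, so (1) applies again. The marks in $S\setminus C$ are too large to affect the padding. ∎

By (4), for a Poisson process $\Pi$ of finite intensity $\nu\ll\mu$, the law of $\mathcal C(\Pi)$ is
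$$\mathbf 1\{\mathcal C(C)=C\}\,e^{-\nu(E(C))}\,\nu^*(dC).\tag{6}$$
For $m$ i.i.d. scenarios, the law is (6) with $\nu=\mu$, except that the exponential is replaced by the left side of Lemma 1 with $K=|C|$ and $p=\mu(E(C))/m$. Therefore *an event determined by $\mathcal C$ is at most twice as likely for the $m$-sample as for the Poisson process of intensity $\mu$.*

Call $B$ a *basis* if $\operatorname{supp}(B)=B$. Its *level* in a sample is the number of sampled constraints violated by $z^\star(B)$. The sampling argument of Clarkson and Shor [13] gives, almost surely,
$$\#\{\text{bases of level at most }r\}\le e^H.\tag{7}$$
Indeed, keep each scenario independently with probability $p=d/(r+d)$. By (1), any given basis of level at most $r$ is the support set of the kept scenarios with probability at least $p^d(1-p)^r\ge e^{-H}$. These events are disjoint.

For a run, let $B$ be the final support set and $\mathcal V\subset E$ the set of scenarios violated by $x^\star=z^\star(B)$. Put
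$$v=\mu(\mathcal V)=mV(x^\star),\quad w=\mu(E\setminus\mathcal V),\quad j=|B|+|\mathcal C\cap\mathcal V|,\quad u=|\mathcal C|-j.$$
Every violated sample has been removed, so $j\le r+d$. We now change the intensity of the process, a device familiar from the theory of stopping sets [14].

**Proposition 2.** For the Poisson process of intensity $\mu$ and all $\theta_1,\theta_2>0$,
$$\mathbb E\big[\theta_1^{\,j+u}e^{(1-\theta_1)(v+w)}\big]=1,\tag{8}$$
$$\mathbb E\big[\theta_1^{\,j}\theta_2^{\,u}e^{(1-\theta_1)v+(1-\theta_2)w}\big]\le e^H.\tag{9}$$

*Proof.* Identity (8) says that (6) has total mass one for $\nu=\theta_1\mu$.

For a basis $B$, let $\mathcal V_B$ be its violation set, and let $\mu_B$ equal $\theta_1\mu$ on $\mathcal V_B$ and $\theta_2\mu$ elsewhere. Write $C=B\cup C'$ in (6). The left side of (9) becomes
$$\iint\mathbf 1\{\mathcal C(C)=C,\ \text{the run on $C$ ends with support set }B\}\,e^{-\mu_B(E(C))}\,\mu_B^*(dC')\,(\theta_1\mu)^*(dB).$$
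Let $\Pi_B$ be Poisson of intensity $\mu_B$. By (4) and Proposition 1, for almost every $B$ the inner integral is the probability that the run on $B\cup\Pi_B$ ends with support set $B$. That event requires $|\Pi_B\cap\mathcal V_B|\le r$. The double integral is therefore at most
$$\int\mathbf 1\{B\text{ is a basis}\}\Pr\{\mathrm{Poi}(\theta_1\mu(\mathcal V_B))\le r\}\,(\theta_1\mu)^*(dB).$$
By (4), this is the expected number of bases of level at most $r$ in a Poisson process of intensity $\theta_1\mu$. Now apply (7). ∎

Take $\theta_1=1/(1+a_0)$ in (8), with $a_0>0$. Markov's inequality and $(1+a_0)\ln(1+a_0)\le a_0+a_0^2/2$ show that, for the $m$-sample,
$$v+w\le(1+a_0/2)(j+u)+t+t/a_0\tag{10}$$
except with probability $2e^{-t}$.

*Proof of Theorem 1.* Put $f=b/d$ and $t'=H+t$. With $a_0=\sqrt{2t/((\ell+1)d)}$, inequality (10) gives
$$(v-j)+(w-u)\le\sqrt{2(\ell+1)dt}+t.\tag{11}$$
Fix $\alpha\in(0,2]$ and put $a=\alpha/(1+\alpha)$. Apply Markov's inequality to (9) with $\theta_1=1-a(1-f)$ and $\theta_2=1+af$. Use $\ln(1-x)\ge-x-x^2/(2(1-x))$ and $\ln(1+x)\ge x-x^2/2$, and divide by $a$. Except with probability $2e^{-t}$,
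$$(1-f)(v-j)-f(w-u)\le\Big(1+\frac1\alpha\Big)t'+\frac\alpha2\big[j(1-f)^2+uf^2\big].\tag{12}$$
We have $u\le\ell(d-b)+(r+d-j)$ and $\ell(d-b)f^2=rf(1-f)$. Hence the bracket is at most $\Sigma+(r+d-j)$, where $\Sigma=(1-f)(r+d)$.

Adding $f$ times (11) to (12) eliminates $w-u$. Since $f^2(\ell+1)d\le r+d$ and $\alpha\le2$,
$$v\le r+d+\sqrt{2(r+d)t}+t+t'+\frac{t'}\alpha+\frac{\alpha\Sigma}2.$$
For $\alpha=\min\{2,\sqrt{2t'/\Sigma}\}$, the last two terms total at most $\sqrt{2\Sigma t'}+t'/2$. This proves (5). ∎

*Proof of Theorem 4.* Draw the random selections in advance, for every stage and support size, and apply them to support sets sorted by mark. Conditionally on these draws the rule is myopic, so (9) and (10) apply. Put $t'=H+t$ and $a=1/(3d^2)$. Taking $\theta_1=1$ and $\theta_2=1+a$ in (9) gives, except with probability $2e^{-t}$,
$$w\ge u-au/2-t'/a.\tag{13}$$

Now fix the sample and a basis $B$ of level at most $r$. Let $L$ count the stages $k<\ell$ whose support set contains a scenario satisfied by $z^\star(B)$. Let $W$ count the removed scenarios satisfied by $z^\star(B)$. At each of these $L$ stages, $W$ increases with conditional probability at least $1/d$. Thus $\mathbb E[2^{-W}e^{L/(2d)}]\le1$. By (7), except with probability $e^{-t}$, we have $L\le2d(W+t')$ for all such bases at once.

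For the final basis, $u\le W+dL\le3d^2(W+t')$ and $j+W\le r+d$. Choose $a_0=\min\{a,\sqrt{2t/(r+d)}\}$. Then (10) and (13) yield
$$v\le j+\frac{a_0(r+d)}2+au+t+\frac t{a_0}+\frac{t'}a\le r+d+\sqrt{2(r+d)t}+8d^2t'.\qquad∎$$

## VI. Tightness of the bound of Theorem 1

We first realize a combinatorial selection procedure by a linear program. We then show that the given rule can be made to remove prescribed parts of the support set. Finally we design procedures that perform the tests of Section III.

### A. Picking systems

A *picking system* consists of a finite set $\mathcal T$ of types, a probability on $\mathcal T$, and a bijection $h_\sigma:\mathcal T\to\{1,\dots,|\mathcal T|\}$ for each $j\le d$ and $\sigma\in\mathcal T^{j-1}$. Given a nonempty sample, *slots* $j=1,\dots,d$ act in turn. Slot $j$ *picks* the type $\tau_j$ present in the sample that maximizes $h_{(\tau_1,\dots,\tau_{j-1})}$. It *skips* all types with a larger value.

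A scenario is a pair $(\tau,\upsilon)$, where $\upsilon$ is independent and uniform on $[0,1]$.

**Proposition 3.** Let $\Lambda\subset(0,\infty)^d$ be compact and $\eta>0$. Every picking system has a linear scenario program in $\xi\in[-1,1]^d$, with uncertain right-hand side, that satisfies Assumptions 1 and 2 for every cost vector $\lambda\in\Lambda$. For almost every nonempty sample:

1. The minimizer $\xi^\star$ does not depend on $\lambda$, and $\|\xi^\star\|<\eta$.
2. The support set consists of one scenario of each picked type. Every scenario of a skipped type is violated.
3. If the picks are distinct, each support scenario has exactly one active row. In slot order, these rows form $-(\mathrm{Id}-D)$, where $D$ is strictly lower triangular with entries of modulus at most $2\eta$.

*Proof.* We may assume that $\eta$ is small. The construction uses tangent planes of a paraboloid. Starting from the empty vector, define
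$$p_{\sigma\tau}=\big(p_\sigma,\ \|p_\sigma\|^2+\eta_jh_\sigma(\tau)\big)\in\mathbb R^j,\qquad\sigma\in\mathcal T^{j-1}.$$
Distinct sequences of equal length give distinct points. Choose the $\eta_j>0$ successively, so small that all these points have norm below $\eta$ and
$$|\mathcal T|\eta_j<\|p_\sigma-p_{\sigma'}\|^2\qquad\text{for }\sigma\ne\sigma'\text{ in }\mathcal T^{j-1}.\tag{14}$$
The scenario $(\tau,\upsilon)$ imposes, for all $j$ and $\sigma\in\mathcal T^{j-1}$,
$$2\langle p_\sigma,\xi_{<j}\rangle-\|p_\sigma\|^2+\eta_jh_\sigma(\tau)+\zeta\upsilon\le\xi_j,\tag{15}$$
where $\zeta>0$ is chosen below. The function $g$ is the largest difference between the two sides.

Let $F_j(\xi_{<j})$ be the largest left side of (15) over $\sigma$ and the sample, and define $\xi^\star_j=F_j(\xi^\star_{<j})$ recursively. The first two terms of (15) equal $\|\xi_{<j}\|^2-\|\xi_{<j}-p_\sigma\|^2$. For $\zeta=0$, induction using (14) therefore gives $\xi^\star=p_{(\tau_1,\dots,\tau_d)}$. The maximum in $F_j$ is attained only by $\sigma=(\tau_1,\dots,\tau_{j-1})$ and $\tau=\tau_j$, and skipped types are strictly violated.

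These are finitely many strict inequalities, and $\xi^\star$ moves by $O(\zeta)$ uniformly in the sample. They therefore persist for small $\zeta>0$, as does $\|\xi^\star\|<\eta$.

To prove optimality, take a feasible $\xi$, with slacks $s_j=\xi_j-F_j(\xi_{<j})\ge0$, and put $e=\xi-\xi^\star$. Each $F_j$ is $2\eta$-Lipschitz, so
$$\|e-s\|_1\le2d\eta\|e\|_1\le\frac{2d\eta}{1-2d\eta}\|s\|_1.$$
For small $\eta$, it follows that $\lambda^\top e>0$ for all $\lambda\in\Lambda$ unless $s=0$. Thus $\xi^\star$ is the unique minimizer. The empty sample has the unique minimizer $(-1,\dots,-1)$.

The active scenarios are those with the largest $\upsilon$ within each picked type. They alone reproduce $\xi^\star$. Deleting one lowers the coordinate of the first slot that picks its type. This proves non-degeneracy and item 2, and item 3 follows from (15). ∎

### B. Controlling the rule

**Proposition 4.** Consider a picking system and one of the following *intended runs*.

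- (a) A first-order rule and a set $\mathcal J$ of $b$ slots are given. At each stage, the picks of the slots in $\mathcal J$ are removed.
- (b) A dual rule with $b=1$, $d\ge3$, and a map $\chi:\mathcal T^{d-1}\to\{1,d-1\}$ are given. At each stage, the pick of slot $\chi(\tau_1,\dots,\tau_{d-1})$ is removed.

There is a program on which, with probability at least $1-1/r$, the rule follows the intended run for as long as the picks are distinct. It is obtained from Proposition 3 by an affine change of variables in case (a), and by positive rescaling of rows in case (b).

*Proof.* (a) Fix $c\ne0$. Let $\Omega$ be the open set of pairs $(x,G)$ with $G$ invertible and $\lambda(G):=-G^{-\top}c>0$. Regard the rows of $G$ as active gradients. Let $\Omega_{\mathcal J}$ be the Borel subset on which the rule selects the rows indexed by $\mathcal J$. Row permutations preserve volume and permute these subsets transitively, so $\Omega_{\mathcal J}$ has positive measure.

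By Lebesgue's density theorem, there is a closed ball $\mathcal B$ whose concentric double satisfies
$$2\mathcal B\subset\Omega,\qquad\operatorname{vol}(2\mathcal B\setminus\Omega_{\mathcal J})\le r^{-2}\operatorname{vol}(\mathcal B).$$
Apply Proposition 3 with $\Lambda$ the image of $\mathcal B$ under $\lambda$. Draw $(\bar x,G)$ uniformly from $\mathcal B$ and substitute $\xi=-G(x-\bar x)$. Up to a constant, $c^\top x=\lambda(G)^\top\xi$.

Fix a sample and a stage of the intended run with distinct picks. Its $\xi^\star$ and $D$ do not depend on $(\bar x,G)$, and the rule is presented with
$$\big(\bar x-G^{-1}\xi^\star,\ (\mathrm{Id}-D)G\big).$$
This map of $(\bar x,G)$ is injective and preserves volume, since it is a shear followed by a linear map of determinant one. For small $\eta$ it sends $\mathcal B$ into $2\mathcal B$. The rule therefore deviates at this stage with probability at most $r^{-2}$. Summing over the $\ell\le r$ stages and applying Fubini's theorem gives a fixed $(\bar x,G)$ as required.

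(b) Let $\Lambda_j\subset(0,\infty)^d$ be the set of multiplier vectors with distinct entries on which the rule selects entry $j$. By symmetry, each $\Lambda_j$ has positive measure. Draw independent vectors with densities supported on $\Lambda_1$ and $\Lambda_2$, and change the first into the second one coordinate at a time. Almost surely, every intermediate vector is a density point of the set $\Lambda_j$ containing it.

The selection changes at some step. We obtain density points $\lambda^0$ of $\Lambda_k$ and $\lambda^1$ of $\Lambda_{k'}$, with $k\ne k'$, that differ only in one coordinate $i$. Exchanging them if necessary, assume $i\ne k$. After permuting coordinates, $k=1$, $k'=d-1$ and $i\in\{d-1,d\}$. Let $Q$ multiply coordinate $i$ by $\lambda^1_i/\lambda^0_i$. Then $\lambda^0$ is a density point of $\Lambda_1\cap Q^{-1}\Lambda_{d-1}$.

A row (15) of slot $i$ is indexed by a sequence $\sigma\tau$ of length at least $d-1$. Multiply it by $\lambda^0_i/\lambda^1_i$ when $\chi$ equals $d-1$ on the first $d-1$ entries. For cost vector $\lambda$, the multipliers are now $(\mathrm{Id}-D)^{-\top}\lambda$ when $\chi=1$, and $Q(\mathrm{Id}-D)^{-\top}\lambda$ otherwise. The map $(\mathrm{Id}-D)^{-\top}$ preserves volume and is close to the identity. Draw $\lambda$ from a small ball around $\lambda^0$ and conclude as in (a). ∎

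### C. Conventions for the constructions

Both systems are described on a line of length $O(r)$, at most $m/4$, divided into named segments. A scenario falls on the line with density $1/m$, and otherwise has a null type. The other types are intervals of length at most $r^{-2}$, compatible with all subdivisions below.

A slot's order is specified by a *list* of segments, which may depend on earlier picks. Listed segments come first, each from left to right. Types picked by earlier slots are moved to the bottom. Thus a slot picks the first remaining point on its list that is not already picked.

Let $N(I)$ be the original number of points in $I$. The probability that more than $m/2$ scenarios fall on the line tends to zero. By Lemma 1, it therefore suffices to show that the constructions succeed with probability tending to one when the points form a Poisson process of unit intensity.

Put $Z=\sqrt r(\ln r)^{1/4}=o(\Gamma)$. A union bound and Kolmogorov's maximal inequality show that, with probability tending to one,
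$$\text{no type on the line contains two points, and }\ \big|N(I)-|I|\big|\le Z\ \text{ for every interval }I.\tag{16}$$
We describe the runs on this event, for large $r$. If $U$ is a union of types skipped at the last stage and contains all $r$ removed points, then
$$mV(x^\star)\ge|U|\ge r+|U|-N(U).\tag{17}$$

### D. Proof of Theorem 2

*Construction.* Slot 1 keeps time. The next $d-b$ slots are *readers*, and the last $b-1$ slots are *erasers*. By Proposition 4(a), it suffices to study the run that removes the picks of slot 1 and of the erasers. Put
$$q=\min\{b-1,d-b\},\quad L=\lfloor\tfrac13\log_2r\rfloor,\quad M=(d-2)L,\quad T=\Big\lfloor\frac{\ell}{5\lceil M/q\rceil}\Big\rfloor.$$
There are $M$ tests, indexed by $i=(j,l)$ with $2\le j\le d-1$ and $1\le l\le L$. They are divided into $\lceil M/q\rceil$ rounds of at most $q$ tests. Within a round, each test has its own reader and eraser. The line consists of:

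- a *clock* of length $r$, a *parking* segment of length $r$, and a *dump* of length $2r$;
- for each test, a *pool* $A_i$ of $T$ unit cells $A_{i,t}$, and a *counter* $K_i$ of length $T/e$;
- for each $j$ and each word $\omega\in\{0,1\}^L$, a *marker* $W_{j,\omega}$ of length $2r^{3/5}$.

Place the counters next to each other, and likewise the markers with the same $j$. The markers have total length $O(r^{14/15})=o(T)$. Since $MT\le r/5$, the line has length at most $5r$.

By default, slot 1 lists the clock, readers list the parking segment, and erasers list the dump. The lists below are placed before these defaults. The rounds occupy consecutive stretches of length $4T$ from the start of the clock, and the position of the clock pick determines the phase. Test $i=(j,l)$ has three phases.

1. *Scan* (length $T$). While the clock pick lies in the $t$-th unit interval $I_t$ of this phase, the reader lists $A_{i,t}$. If its pick is outside $A_{i,t}$, the eraser lists $K_i$.
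2. *Harvest* (length $2T$). The reader lists $K_i$. Put $\beta=0$ if its pick is in $K_i$, and $\beta=1$ otherwise. The eraser lists all $W_{j,\omega}$ with $\omega_l\ne\beta$, followed by $A_i$ if $\beta=1$.
3. *Clean* (length $T$). The eraser lists $K_i$.

All rounds end by position $4\ell/5$. The *final phase* starts at position $\ell-r^{3/5}$. In it, each slot $j\in\{2,\dots,d-1\}$ lists all markers $W_{j,\omega}$. Let $\omega^j$ be the word of the marker in which it picks. Slot $d$ lists all counters, all $W_{j,\omega}$ with $\omega\ne\omega^j$, and all pools $A_{(j,l)}$ with $\omega^j_l=1$. Every list depends only on earlier picks, as required.

*The run.* By (16), the default segments never run out, so the picks are always distinct. One clock point is removed at each stage. The removed dump points form an initial part of the dump.

The scan removes nothing from $A_i$. It exhausts $K_i$ exactly when $\beta_i=1$, where
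$$\beta_i=\mathbf 1\Big\{\sum_{t\le T}Y_{i,t}\ge N(K_i)\Big\},\qquad Y_{i,t}=N(I_t)\,\mathbf 1\{N(A_{i,t})=0\}.$$
Hence $\beta=\beta_i$ throughout the harvest. That phase lasts at least $2T-Z$ stages, and its list contains at most $T+o(T)$ points before the dump. While any of them remains, at least one is removed per stage, possibly by another eraser. So all are removed. Similarly, the clean phase empties $K_i$.

After the rounds, each $j$ has exactly one nonempty marker. Its word is $(\beta_{(j,l)})_{l\le L}$, and it is untouched. By (16), stage $\ell$ lies in the final phase, which has at most $r^{3/5}+Z+1$ stages. The surviving markers contain at least $2r^{3/5}-Z$ points each, so they are still nonempty at stage $\ell$.

The following sets are therefore skipped at stage $\ell$:

- the pools with $\beta_i=1$, all counters, and all other markers than the surviving ones;
- the parts of the clock, the dump and the surviving markers that precede the picked types.

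Their union $U$ contains every removed point. Apart from the pools, it consists of at most $2d$ intervals. By (16) and (17),
$$mV(x^\star)\ge r+\sum_i\beta_i\big(|A_i|-N(A_i)\big)-2dZ.\tag{18}$$

*The gain.* Lemma 2 applies with $a=1$, $z=0$, $y=1/e$, $s^2=3/e-1/e^2<1$ and covariance $-1/e$. Thus $\rho>1/e$, and each summand in (18) has mean at least $0.146\sqrt T$ for large $r$.

Different rounds use disjoint segments and are independent. The sum over one round has variance at most $q^2T$, so the full sum has variance $O(r)=o(\Gamma^2)$. Finally, $(d-2)q\ge(b-1)(d-b)\ge b(d-b)/2$, whence
$$M^2T\sim\frac{(d-2)q}{15\,b\ln2}\,r\ln r\ \ge\ \frac{\Gamma^2}{60\ln2}.$$
Since $0.146/\sqrt{60\ln2}>0.022$, Chebyshev's inequality and (18) complete the proof. ∎

### E. Proof of Theorem 3

To approach the sharp constant, we make the tests accurate and accept only unusually sparse pools.

*Construction.* Slot 1 keeps time, slots $2,\dots,d-2$ are $n=d-3$ readers, and slot $d-1$ is the eraser. Slot $d$ always lists the parking segment.

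Fix parameters $a,\kappa,\nu,z>0$, $\alpha\in(0,1)$ and $p\in(1-\Phi(z),1/2)$. Let $N\sim\mathrm{Poi}(a)$ and $F=(n-N)_+$. Given $N$, let $Y$ be a sum of $\mathrm{Poi}(\kappa)$ many independent geometric variables on $\{0,1,\dots\}$, each with mean $\nu F$. Then
$$\mathbb E[Y\mid N]=\kappa\nu F,\qquad\operatorname{Var}(Y\mid N)=\kappa(\nu F+2\nu^2F^2).\tag{19}$$
Define $y,s,\rho$ as in Lemma 2. We have $\rho>0$, because $F$ is a nonconstant, nonincreasing function of $N$. With $\operatorname{Ent}(p)=-p\ln p-(1-p)\ln(1-p)$, put
$$L=\Big\lfloor\frac{\alpha\ln r}{\operatorname{Ent}(p)}\Big\rfloor,\qquad M=nL,\qquad T=\Big\lfloor\frac{\alpha r}{M(\kappa+y+pa)}\Big\rfloor.$$

Use the construction of Section VI-D, with $2\le j\le d-2$, one test per round, and the following changes.

- The clock has length $2r$, pool cells have length $a$, and counters have length $yT+zs\sqrt T$.
- Markers have length $\ln r$ and exist only for words with at most $pL$ ones. There are at most $e^{L\operatorname{Ent}(p)}\le r^\alpha$ such words.
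- A scan has $T$ intervals of length $\kappa$. In the $t$-th, all readers list $A_{i,t}$ and the eraser lists $K_i$.
- Harvest and clean phases have length $2Z$ each. The harvest uses the first reader.
- The final phase starts after the last round, with slot $d-1$ in the former role of slot $d$.

The line has length $O(r)$, which determines $C_d$.

The map $\chi$ removes the clock pick if the eraser picks in the dump. Otherwise it removes the eraser's pick, except during scans. For a scan tuple in which the eraser picks in $K_i$, let $F$ be the number of readers picking in the parking segment. Choose $\chi=d-1$ with probability $\nu F/(1+\nu F)$, and $\chi=1$ otherwise, independently over tuples.

It suffices to prove success for this random $\chi$. Averaging then gives a fixed $\chi$, to which Proposition 4(b) applies.

*The run.* Each stage removes a member of the current tuple, so on (16) no tuple occurs twice. The values of $\chi$ therefore act as fresh coin tosses. In the $t$-th scan interval, $F=(n-N(A_{i,t}))_+$. Each clock point there causes a geometric number of counter removals with mean $\nu F$, until the counter is exhausted.

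We may thus generate the run from geometric variables attached to the clock points. The outcomes $\beta_i$ are then as in Lemma 2, independently across tests and independently of the points in the markers. Since $p>1-\Phi(z)$ and $L\to\infty$, with probability tending to one every word $(\beta_{(j,l)})_l$ has at most $pL$ ones and its marker is nonempty.

Every harvest or clean phase contains a clock point, and the clock waits there until the eraser has finished. The number of removals before the final phase is at most the number of points in the used part of the clock, the counters, the markers and the accepted pools. This is at most
$$MT(\kappa+y+pa)+o(r)\le\alpha r+o(r)<r.$$
So the run reaches the final phase, after which only clock points are removed. Inequality (18) follows as before.

*The gain.* The sum in (18) has variance $O(r)$. By Lemma 2 its mean is asymptotic to $M\rho\varphi(z)\sqrt{aT}\sim\gamma\Gamma$, where
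$$\gamma^2=\alpha^2\,\frac{d-3}{d-1}\cdot\frac{\rho^2\varphi(z)^2}{2\operatorname{Ent}(p)\,\big(p+(\kappa+y)/a\big)}>0.\tag{20}$$
The theorem therefore holds with any positive $\gamma_d<\gamma$.

It remains to make $\gamma$ close to one for large $d$. Take
$$a=n-n^{2/3},\qquad\nu=n^{-2/3},\qquad\kappa=n^{1/2}.$$
Poisson tail bounds give $\mathbb E(N-n)_+^2\to0$, so $F=n-N+o(1)$ in $L^2$. By (19),
$$y\sim n^{1/2},\quad\mathbb E\operatorname{Var}(Y\mid N)\sim3n^{1/2},\quad\operatorname{Var}\mathbb E[Y\mid N]\sim n^{2/3},\quad-\operatorname{Cov}(N,Y)\sim n^{5/6}.$$
Hence $\rho\to1$ and $(\kappa+y)/a\to0$, and (20) tends to $\alpha^2\varphi(z)^2/(2p\operatorname{Ent}(p))$.

Now let $\alpha\uparrow1$ and $p\downarrow1-\Phi(z)$, and then let $z\to\infty$. Since $\varphi(z)\sim zp$ and $\operatorname{Ent}(p)\sim pz^2/2$, the limit is one. Choosing these parameters to vary slowly with $d$ gives $\gamma_d\to1$. ∎

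## VII. Numerical example

Take $d=100$, $r=99{,}000$ and confidence $1-10^{-6}$, with $m\gg r$. In (5), $t\approx15.2$ and $H\approx790$. The table gives the approximate certified excess, with (2) and (3) evaluated in their Poisson limits.

| Removal scheme | Bound | Excess |
|---|---|---|
| Full batches, $b=100$ | (3) | 1,600 |
| Myopic, $b=99$ | (5) | 5,500 |
| Myopic, $b=90$ | (5) | 8,200 |
| Arbitrary, all discarded scenarios violated | (2) | 13,100 |

Nearly full batches thus retain a substantial part of the improvement of [5]. Theorems 2 and 3 are asymptotic and make no claim at these particular values.

## VIII. Concluding remarks

For fixed $d$, large $r$ and sufficiently large $m/r$, the worst-case excess has order $\sqrt{(d-b)r\ln r}$ for every first-order rule with $2\le b<d$, and for every dual rule with $b=1$ and $d\ge4$. Within these classes, the certificate of [5] cannot be extended to smaller batches. Random selection recovers its $O(\sqrt r)$ excess for every batch size.

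We have not determined the sharp constant for $b\ge2$ or for fixed $d$. The lower bounds do not cover $b=1$ with $d\le3$ or with general first-order rules. Nor do they cover rules that use sample indices, past stages or additional solves.
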